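# EXACT ASYMPTOTICS AND ORDER-OPTIMAL SAMPLING LAWS FOR MULTI-OBJECTIVE SIMULATION OPTIMIZATION ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability that sample means misclassify the Pareto set of finitely many independently simulated systems with any number of dependent objectives. Earlier work gives its exponential rate of decay and the sampling proportions that maximize this rate. For i.i.d. light-tailed output under standard regularity conditions, we determine the probability itself for allocations of $n$ replications within $O(\log n)$ of fixed positive proportions. The formula is accurate to a constant factor in general, and to a factor $1+o(1)$ for non-lattice output. We then prove that the minimum over all static allocations, subject to a fixed minimum sample size per system, has order $n^{-\gamma}e^{-nz^*}$. Here $z^*$ is the optimal rate and $\gamma$ is the value of a linear program. Moving $O(\log n)$ replications attains this order. Without that correction, rate-optimal proportions lose a factor of order $n^{\delta}$. The exponent $\delta$ is zero for one objective, is at most $1/2$ for two objectives with every value in $(0,1/2)$ occurring, and is unbounded for three.

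## 1 INTRODUCTION

In multi-objective ranking and selection (R&S), a simulation budget is divided among finitely many systems, and those with non-dominated sample means are reported as the Pareto set. Lee et al. (2010) give heuristic allocations for this problem. A second line of work follows the single-objective analysis of Glynn and Juneja (2004) and maximizes the large deviations (LD) rate of the probability of misclassification, $P\{\mathrm{MC}\}$.

For two dependent objectives, Hunter and Feldman (2015, Theorem 2) compute $\lim n^{-1}\log P\{\mathrm{MC}\}$ using the phantom Pareto systems of Hunter and McClosky (2016); see also Feldman and Hunter (2018). Li et al. (2018) give an LD analysis with more objectives, and Applegate et al. (2020) characterize the exact rate and the rate-optimal proportions for any number of dependent objectives. Crepon, Garivier, and Koolen (2024) compute the corresponding minimization efficiently for normal output with identity covariance. These rates determine $P\{\mathrm{MC}\}$ only to within a factor $e^{o(n)}$.

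Finer estimates are known in other settings. They begin with Bahadur and Rao (1960) and include the multivariate results of Ney (1983), Iltis (1995), and Barbe and Broniatowski (2004). Kuhn, Mandjes, and Taimre (2018) compare two groups of univariate sample means. The closest work is that of Shi, Peng, and Tuffin (2024), who expand the probability of incorrect selection in single-objective R&S and use the expansion to allocate samples. There, every competitor contributes the same power $n^{-1/2}$. With several objectives, different misclassifications carry different powers of $n$, and this changes the best allocation.

We prove three results under Assumptions 1–4 below. To our knowledge, each is new for two or more objectives.

- Theorem 1 gives $P\{\mathrm{MC}\}$ to within a constant factor for allocations within $O(\log n)$ of fixed positive proportions. For non-lattice output it gives the exact constant. Taking logarithms recovers the known rates for i.i.d. output.
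- Theorem 2 gives the exact order $n^{-\gamma}e^{-nz^*}$ of the minimum of $P\{\mathrm{MC}\}$ over static allocations with a fixed minimum sample size, together with an allocation that attains it. It requires neither a density, nor strict complementarity, nor uniqueness of the rate-optimal proportions.
- Theorem 3 shows that the rate-optimal proportions can miss this minimum by a power of $n$, already with five normal systems and two objectives.

Like the rate-optimal proportions, our allocation depends on the unknown distributions and is therefore a benchmark. See Goldberger (2026) and Li and Wan (2026) for limits on matching such benchmarks adaptively with one objective.

### 1.1 Problem Statement

There are $r\ge2$ systems and $d\ge1$ objectives, all to be minimized. System $i$ has mean $g_i\in\mathbb R^d$. Inequalities between vectors are coordinatewise, and $<$ means strict inequality in every coordinate. System $k$ *dominates* system $i$ if $g_k\le g_i$ and $g_k\ne g_i$. The Pareto set $\mathcal P$ consists of the $p$ systems that are not dominated.

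An *allocation* is a deterministic vector $\mathbf n=(n_1,\dots,n_r)$ of positive integers with sum $n$. Let $\bar X_i$ be the mean of $n_i$ replications of system $i$, and let $\widehat{\mathcal P}$ be the Pareto set of $\bar X=(\bar X_1,\dots,\bar X_r)$. The misclassification event is $\mathrm{MC}=\{\widehat{\mathcal P}\ne\mathcal P\}$. We seek the asymptotic value of $P_{\mathbf n}\{\mathrm{MC}\}$ and an allocation that minimizes it to within a constant factor.

The instance is fixed as $n\to\infty$, and constants may depend on it. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity for large $n$.

### 1.2 Assumptions

**Assumption 1** The replications of system $i$ are i.i.d. copies of a vector $X_i$ with mean $g_i$. Different systems are independent.

The coordinates of $X_i$ may be dependent. The i.i.d. requirement is more restrictive than the Gärtner–Ellis formulation of Hunter and Feldman (2015). The next assumption is weaker than their exclusion of ties.

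**Assumption 2** The Pareto systems have distinct means, and for each $j\notin\mathcal P$ there is an $i\in\mathcal P$ with $g_i<g_j$.

**Assumption 3** Each $X_i$ has a nonsingular covariance matrix. The function $\Lambda_i(\theta)=\log E e^{\theta\cdot X_i}$ is finite near the origin and steep.

Let $I_i$ be the convex conjugate of $\Lambda_i$, and let $F_i$ be the interior of its effective domain. The function $I_i$ has compact level sets and vanishes only at $g_i$. By Rockafellar (1970, Theorems 26.1 and 26.5), it is strictly convex and differentiable on $F_i$, it has no subgradient outside $F_i$, and $\nabla I_i$ is the inverse of $\nabla\Lambda_i$.

**Assumption 4** For all $i$ and $k$, $g_k\in F_i$.

Assumptions 1–4 hold throughout. The following non-lattice condition is used only to identify exact constants.

**Assumption 5** For all $i$ and all $t\ne0$, $|Ee^{\mathrm i t\cdot X_i}|<1$.

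For $x=(x_1,\dots,x_r)\in\mathbb R^{rd}$, let $x_{ia}$ be objective $a$ of system $i$, and put $I(x)=(I_1(x_1),\dots,I_r(x_r))$. Let $g=(g_1,\dots,g_r)$. A *vector of proportions* is a vector $\alpha\in(0,\infty)^r$ with sum one.

## 2 DERIVATION OF THE EXACT ASYMPTOTICS

We cover the misclassification event by polyhedral cones, estimate the probability of each cone, and then combine the estimates.

### 2.1 Misclassification Event Reformulation

Given a system $j$ and a set $\mathcal E$ of pairs $(i,a)$ with $i\ne j$, the *comparison cone* with center $j$ is

$$C(j,\mathcal E)=\{x: x_{ja}\le x_{ia}\text{ for all }(i,a)\in\mathcal E\}.$$

Let $\mathcal C$ consist of the following cones.

- *Exclusion cones:* $j\in\mathcal P$ and $\mathcal E=\{i\}\times\{1,\dots,d\}$ for some $i\in\mathcal P\setminus\{j\}$.
- *Inclusion cones:* $j\notin\mathcal P$ and $\mathcal E=\{(i,\kappa_i):i\in\mathcal P\}$ for some $\kappa\in\{1,\dots,d\}^{\mathcal P}$.

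Let $M$ be their union. Assumption 2 gives $g\notin M$. This decomposition appears in Applegate et al. (2020) and in Crepon, Garivier, and Koolen (2024). We need a version that allows tied sample means.

**Lemma 1** $\ \bigcup_{C\in\mathcal C}\{\bar X\in\operatorname{int}C\}\subseteq\mathrm{MC}\subseteq\{\bar X\in M\}$.

*Proof.* In the interior of an exclusion cone, a Pareto system is estimated as dominated. In the interior of an inclusion cone, no member of $\mathcal P$ is estimated to dominate $j$. This is impossible if $\widehat{\mathcal P}=\mathcal P$, since every system outside $\widehat{\mathcal P}$ is dominated by one inside it.

Now suppose $\bar X\notin M$. Each $j\notin\mathcal P$ satisfies $\bar X_k<\bar X_j$ for some $k\in\mathcal P$, so $j\notin\widehat{\mathcal P}$. If $i\in\mathcal P$ were estimated as dominated, transitivity would give $\bar X_k\le\bar X_i$ for some $k\in\mathcal P\setminus\{i\}$. Then $\bar X$ would lie in an exclusion cone. Hence $\widehat{\mathcal P}=\mathcal P$. ∎

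Define

$$R_C(\alpha)=\inf_{x\in C}\alpha\cdot I(x),\qquad z(\alpha)=\min_{C\in\mathcal C}R_C(\alpha).$$

**Lemma 2** Let $C=C(j,\mathcal E)$ be a comparison cone with $g\notin C$, and let $\alpha>0$. Then $\alpha\cdot I$ has a unique minimizer $x=x_C(\alpha)$ on $C$, and $x_i\in F_i$ for all $i$. Put

$$\theta_i=\nabla I_i(x_i),\qquad B=\{(i,a):\theta_{ia}>0\}.$$

Then $\emptyset\ne B\subseteq\mathcal E$, and $x_{ia}=x_{ja}$ on $B$. With $(Au)_{ia}=u_{ia}-u_{ja}$ and $\lambda_{ia}=\alpha_i\theta_{ia}$ for $(i,a)\in B$,

$$\sum_i\alpha_i\,\theta_i\cdot u_i=\lambda\cdot Au\qquad\text{for all }u\in\mathbb R^{rd}.\tag{1}$$

Moreover, $R_C(\alpha)$ and $I(x_C(\alpha))$ are continuous in $\alpha$.

*Proof.* The point $(g_1,\dots,g_1)$ lies in $C$ and in $\prod_iF_i$. Since the level sets are compact, a minimizer exists. At any minimizer, the negative of some subgradient of $\alpha\cdot I$ is normal to $C$ (Rockafellar 1970, Theorem 27.4). Thus every minimizer lies in $\prod_iF_i$, and strict convexity gives uniqueness.

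The normality condition says that the left side of (1) is a nonnegative combination of the forms $u_{ia}-u_{ja}$, over the comparisons in $\mathcal E$ that are tight at $x$. The coordinate $u_{ia}$ occurs in only one of these forms, so its multiplier is $\alpha_i\theta_{ia}$. This proves (1) and the assertions about $B$. The set $B$ is nonempty because otherwise $x=g$.

The function $R_C$ is finite and concave on $(0,\infty)^r$, hence continuous. As $\alpha'\to\alpha$, the points $x_C(\alpha')$ remain bounded. By lower semicontinuity, each limit point minimizes $\alpha\cdot I$ on $C$. Hence $x_C(\alpha')\to x_C(\alpha)$, and $I$ is continuous at this point. ∎

We call $m(x)=|B|$ the *order* of $x$. By (1), $j$ is the only system for which $\theta_j$ has a negative entry. Thus $B$, $j$, $A$, and $m(x)$ are determined by $x$ alone, and do not depend on the cone or on $\alpha$. The map $A$ has rank $m(x)$.

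Let $\mathcal X(\alpha)$ be the set of minimizers of $\alpha\cdot I$ over $M$. We call its elements *critical points*. There are finitely many, and a critical point $x$ equals $x_C(\alpha)$ for every $C\in\mathcal C$ that contains it.

For two objectives, the critical points can be read from the subproblems of Hunter and Feldman (2015). Label the Pareto systems so that $g_{11}<\dots<g_{p1}$ and $g_{12}>\dots>g_{p2}$. For $j\notin\mathcal P$ and $0\le\ell\le p$, define the *phantom cone*

$$D_{j\ell}=\{x:x_{j1}\le x_{\ell+1,1},\ x_{j2}\le x_{\ell2}\},$$

where the first comparison is omitted if $\ell=p$ and the second if $\ell=0$.

**Lemma 3** If $d=2$, then $z(\alpha)$ and $\mathcal X(\alpha)$ are unchanged when the inclusion cones are replaced by the phantom cones. In particular, every critical point has order one or two.

*Proof.* It suffices to show that the two unions agree on $\{\alpha\cdot I\le z(\alpha)\}$. Let $x$ be in this set and in no exclusion cone. By convexity, $\alpha\cdot I<z(\alpha)$ on the half-open segment $[g,x)$, so no point of $[g,x]$ lies in an exclusion cone. With two objectives, a tie between Pareto systems in either coordinate puts a point in an exclusion cone. Hence the Pareto systems have the same strict order at $x$ as at $g$.

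If $x\in D_{j\ell}$, then $x$ lies in the inclusion cone with $\kappa_i=2$ for $i\le\ell$ and $\kappa_i=1$ for $i>\ell$. Conversely, suppose $x$ lies in an inclusion cone with center $j$. Let $\ell$ be the number of Pareto systems with $x_{i1}<x_{j1}$. Then $\kappa_\ell=2$ if $\ell\geq1$, and $x\in D_{j\ell}$.

Each exclusion or phantom cone has at most two comparisons, so Lemma 2 bounds the order by two. ∎

### 2.2 Probability of a Single Cone

Fix $C=C(j,\mathcal E)\in\mathcal C$ and a vector of proportions $\alpha$. Write $x=x_C(\alpha)$ and $m=m(x)$. Let $\tilde P$ be the measure under which each replication of system $i$ is exponentially tilted by $\theta_i$. Under $\tilde P$, such a replication has mean $x_i$, nonsingular covariance $\Sigma_i=\nabla^2\Lambda_i(\theta_i)$, and a moment generating function that is finite near zero. For every allocation and every event $H$ determined by $\bar X$,

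$$P_{\mathbf n}(H)=e^{-\mathbf n\cdot I(x)}\,\tilde E[e^{-L};H],\qquad L=\sum_in_i\,\theta_i\cdot(\bar X_i-x_i).\tag{2}$$

Put

$$Z=\sqrt n(\bar X-x),\qquad W=nA\bar X=\sqrt n\,AZ\in\mathbb R^m.$$

For a vector of proportions $\beta$, define

$$V=\operatorname{diag}(\Sigma_1/\beta_1,\dots,\Sigma_r/\beta_r),\qquad S=AVA^{\top},\qquad\varphi=(2\pi)^{-m/2}(\det S)^{-1/2}.$$

Let $Z^0$ be centered normal with covariance $V-VA^\top S^{-1}AV$. This is the law $N(0,V)$ conditioned on $Au=0$, and it has a positive density on $\ker A$.

Call a Borel set $G$ *regular* if $P\{Z^0\in\partial G\}=0$. On $\ker A$, the coordinates outside $B$ are free. Therefore $G$ is regular if its boundary lies in finitely many hyperplanes of the form $\{u_{ja}=0\}$, or $\{u_{ia}=u_{ja}\}$ with $i\ne j$ and $(i,a)\notin B$.

The next lemma is a local limit theorem for $W$ jointly with a central limit theorem for $Z$. Its proof uses the Fourier smoothing method of Stone (1965).

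**Lemma 4** Consider a sequence of allocations with $n\to\infty$ and $\mathbf n/n\to\beta>0$.

(i) $\sup_y\tilde P\{W\in y+[0,1]^m\}=O(n^{-m/2})$.

(ii) There is a bounded set $\Gamma\subset(0,\infty)^m$ such that $\liminf n^{m/2}\tilde P\{W\in\Gamma,Z\in G\}>0$ for every open regular $G$ that meets $\ker A$.

(iii) Under Assumption 5, for every regular $G$,

$$n^{m/2}\tilde E[e^{-\lambda\cdot W};W\ge0,\ Z\in G]\to\frac{\varphi\,P\{Z^0\in G\}}{\prod_{(i,a)\in B}\lambda_{ia}}.$$

The same limit holds with $W>0$ in place of $W\ge0$.

*Proof.* Let $\psi_i$ be the characteristic function of $X_i-x_i$ under $\tilde P$. Since $\Sigma_i$ is nonsingular, $|\psi_i(t)|\le e^{-c|t|^2}$ on some ball about zero, for some $c>0$. Tilting preserves null sets and therefore preserves Assumption 5. Under that assumption, such a bound holds on every ball, with $c$ depending on the ball.

Call $h:\mathbb R^m\to[0,\infty)$ *admissible* if it is a nonzero Schwartz function of the form $h(y)=\int e^{\mathrm it\cdot y}\hat h(t)\,dt$, with $\hat h$ supported in $\{|t|\le t_0\}$. In general $t_0$ is a fixed, sufficiently small constant. Under Assumption 5 we allow any finite $t_0$. For $s\in\mathbb R^{rd}$,

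$$n^{m/2}\tilde E[h(W)e^{\mathrm is\cdot Z}]=\int\hat h(\tau/\sqrt n)\prod_i\psi_i\Big(\frac{\sqrt n}{n_i}(A^\top\tau+s)_i\Big)^{n_i}d\tau.\tag{3}$$

On the support of the integrand, and for large $n$, each argument of $\psi_i$ has norm at most $2\|A\|t_0/\min_i\beta_i$. The product is therefore bounded in modulus by $\exp(-c|A^\top\tau+s|^2)$. This bound is integrable because $A^\top$ is injective.

By the central limit theorem and dominated convergence, (3) tends to

$$\hat h(0)\int e^{-\frac12(A^\top\tau+s)^\top V(A^\top\tau+s)}d\tau=\varphi\Big(\int h\Big)Ee^{\mathrm is\cdot Z^0}.$$

Lévy's continuity theorem, applied to the finite measures $n^{m/2}\tilde E[h(W);Z\in\cdot\,]$, now gives

$$n^{m/2}\tilde E[h(W);Z\in G]\to\varphi\Big(\int h\Big)P\{Z^0\in G\}\qquad\text{for regular }G.\tag{4}$$

Fix an admissible $h_0$ with $h_0(0)>0$ and $\int h_0=1$. One is obtained by squaring and normalizing the Fourier transform of an even smooth bump function with small support.

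(i) Translating $h_0$ does not change $|\hat h_0|$. The bound on (3) with $s=0$ therefore gives $\sup_y\tilde Eh_0(W-y)=O(n^{-m/2})$. Since $h_0$ is bounded below on a cube about zero, and finitely many translates of that cube cover a unit cube, (i) follows.

(ii) Choose $\rho$ with $\rho^2>\int|y|^2h_0(y)\,dy$. Let $\Gamma$ be the open ball of radius $\rho$ about $y_0=(2\rho,\dots,2\rho)$. The functions

$$h_1(y)=h_0(y-y_0),\qquad h_2(y)=\rho^{-2}|y-y_0|^2h_1(y)$$

are admissible. They satisfy $h_1-h_2\le\|h_0\|_\infty\mathbb 1_\Gamma$ and $\int(h_1-h_2)>0$. Apply (4) to both and subtract, noting that $P\{Z^0\in G\}>0$.

(iii) Let $\nu_n=n^{m/2}\tilde P\{W\in\cdot\,,Z\in G\}$ and $\omega=\varphi P\{Z^0\in G\}$. By (i), the masses of unit cubes under $\nu_n$ are uniformly bounded. Every subsequence therefore has a further subsequence with a vague limit $\nu$, and integrals of Schwartz functions converge along it.

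Apply (4) to the translates and reflections of $\eta^{-m}h_0(\cdot/\eta)$, which are admissible for every $\eta>0$. The convolution of $\nu$ with this kernel is identically $\omega$. Letting $\eta\downarrow0$ shows that $\nu$ is $\omega$ times Lebesgue measure.

The function $e^{-\lambda\cdot y}\mathbb 1\{y\ge0\}$ is continuous almost everywhere. Since $\lambda>0$, its suprema over the unit lattice cubes are summable. Its $\nu_n$-integral thus tends to $\omega/\prod\lambda_{ia}$. The same argument applies with $y>0$. ∎

In part (i) of the next lemma, the allocation need not be close to $n\alpha$. This is what will allow one fixed set of points to give a lower bound for all allocations.

**Lemma 5** (i) For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and all allocations with $\min_in_i\ge\varepsilon n$,

$$P_{\mathbf n}\{\bar X\in\operatorname{int}C\}\ge c\,n^{-m/2}e^{-\mathbf n\cdot I(x)}.$$

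(ii) Suppose $\mathbf n=n\alpha+O(\log n)$, and let $H_n=\{|\bar X-x|\le n^{-1/4}\}$. Then $L=\lambda\cdot W+o(1)$ uniformly on $H_n$. For some $c>0$, we have $\tilde P(H_n^c)=O(e^{-c\sqrt n})$ and

$$P_{\mathbf n}\{\bar X\in C\}=O\big(n^{-m/2}e^{-\mathbf n\cdot I(x)}\big),\qquad P_{\mathbf n}(\{\bar X\in C\}\setminus H_n)=O\big(e^{-c\sqrt n-\mathbf n\cdot I(x)}\big).$$

*Proof.* (i) If the claim fails, then $n^{m/2}e^{\mathbf n\cdot I(x)}P_{\mathbf n}\{\bar X\in\operatorname{int}C\}\to0$ along a sequence of allocations with $n\to\infty$ and $\mathbf n/n\to\beta>0$.

For $(i,a)\in B$ we have $\bar X_{ia}-x_{ia}=W_{ia}/n+Z_{ja}/\sqrt n$. By (1), $\theta_{ia}=0$ for all other pairs with $i\ne j$. Hence

$$L=\sum_{(i,a)\in B}\frac{n_i}{n}\theta_{ia}W_{ia}+\sum_{a=1}^d\zeta_{n,a}Z_{ja}$$

for deterministic numbers $\zeta_{n,a}$, which may be unbounded. Pass to a subsequence along which $\sigma_a\zeta_{n,a}\ge0$ for fixed signs $\sigma_a\in\{-1,1\}$. Let

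$$G=\{u:\ \sigma_au_{ja}<0\text{ for all }a,\quad u_{ja}<u_{ia}\text{ for all }(i,a)\in\mathcal E\setminus B\}.$$

This set is open and regular. It also meets $\ker A$: choose $u_j$ first, then put $u_{ia}=u_{ja}$ on $B$ and $u_{ia}=u_{ja}+1$ on $\mathcal E\setminus B$.

On the event $\{W\in\Gamma,Z\in G\}$, every comparison in $\mathcal E$ holds strictly at $\bar X$. On the same event, the first sum in $L$ is bounded and the second is nonpositive. Equation (2) and Lemma 4(ii) now give a contradiction.

(ii) Put $b=\mathbf n-n\alpha$. By (1),

$$L=\lambda\cdot W+\xi,\qquad\xi=\sum_ib_i\,\theta_i\cdot(\bar X_i-x_i).$$

On $H_n$ we have $\xi=O(n^{-1/4}\log n)$. Chernoff's inequality gives the bound on $\tilde P(H_n^c)$.

On $\{\bar X\in C\}$ we have $W\ge0$. Summing Lemma 4(i) over unit cubes gives $\tilde E[e^{-\lambda\cdot W};W\ge0]=O(n^{-m/2})$, which bounds the contribution of $H_n$ to (2).

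Finally, $\tilde Ee^{-2\xi}=\exp O(\sum_ib_i^2/n_i)=O(1)$. By the Cauchy–Schwarz inequality, the contribution of $H_n^c$ to the expectation in (2) is $O(\tilde P(H_n^c)^{1/2})$. ∎

### 2.3 Exact Asymptotics of $P\{\mathrm{MC}\}$

Several cones can share a critical point, so their probabilities cannot simply be added. For $x\in\mathcal X(\alpha)$, let

$$G(x)=\bigcup_{C(j,\mathcal E)\in\mathcal C:\ x\in C(j,\mathcal E)}\{u:u_{ja}<u_{ia}\text{ for all }(i,a)\in\mathcal E\setminus B\text{ with }x_{ia}=x_{ja}\}.$$

All cones in this union have the same center $j$ and satisfy $B\subseteq\mathcal E$. Taking $\beta=\alpha$ in the definitions of $S$ and $Z^0$, put

$$K(x)=\frac{P\{Z^0\in G(x)\}}{(2\pi)^{m(x)/2}\,(\det S)^{1/2}\prod_{(i,a)\in B}\lambda_{ia}}.$$

The set $G(x)$ is open and meets $\ker A$, so $K(x)>0$. The numerator equals one if some cone containing $x$ has no tight comparison outside $B$. For a single normal orthant, constants of this form appear in Hashorva and Hüsler (2003).

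**Theorem 1** Let Assumptions 1–4 hold, let $\alpha$ be a vector of proportions, and let $\mathbf n=n\alpha+O(\log n)$. Then

$$P_{\mathbf n}\{\mathrm{MC}\}\asymp\sum_{x\in\mathcal X(\alpha)}n^{-m(x)/2}e^{-\mathbf n\cdot I(x)}.$$

If Assumption 5 also holds, then

$$P_{\mathbf n}\{\mathrm{MC}\}=(1+o(1))\sum_{x\in\mathcal X(\alpha)}K(x)\,n^{-m(x)/2}e^{-\mathbf n\cdot I(x)}.$$

*Proof.* Each term of the sum equals $e^{-nz(\alpha)+O(\log n)}$. By Lemma 5(ii), a cone with $R_C(\alpha)>z(\alpha)$ has exponentially smaller probability. Every other cone has $x_C(\alpha)\in\mathcal X(\alpha)$. The first assertion follows from Lemmas 1 and 5.

For the second assertion, consider the balls of radius $n^{-1/4}$ about the critical points. They are eventually disjoint. By Lemma 5(ii), the part of $M$ outside these balls has negligible probability.

Fix a critical point $x$. For large $n$, its ball meets only cones that contain $x$. Moreover, the comparisons of those cones that are slack at $x$ hold strictly throughout the ball. By Lemma 1, on the event $H_n$,

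$$\{W>0,\ Z\in G(x)\}\subseteq\mathrm{MC}\subseteq\{W\ge0,\ Z\in\overline{G(x)}\}.$$

The set $G(x)$ and its closure are regular and have the same probability under $Z^0$. Apply (2). By Lemma 5(ii), we may replace $L$ by $\lambda\cdot W$ and then remove the restriction to $H_n$, with negligible error. Lemma 4(iii) gives

$$P_{\mathbf n}(\mathrm{MC}\cap H_n)=(1+o(1))K(x)\,n^{-m(x)/2}e^{-\mathbf n\cdot I(x)}.$$

Summing over $x$ completes the proof. ∎

In particular, $-n^{-1}\log P_{\mathbf n}\{\mathrm{MC}\}\to z(\alpha)$. For $d=2$, Lemma 3 identifies this limit with the rate in Theorem 2 of Hunter and Feldman (2015). Each of their binding subproblems carries the power $n^{-1/2}$ or $n^{-1}$, according as one or two of its Lagrange multipliers are positive.

## 3 OPTIMAL ALLOCATION STRATEGY

### 3.1 The Minimum Probability of Misclassification

We first rule out allocations that neglect a system.

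**Lemma 6** There are constants $c_0,c_1>0$ and $n_0$ such that $z(\alpha)\le c_0\min_i\alpha_i$ for every $\alpha$, and

$$P_{\mathbf n}\{\mathrm{MC}\}\ge c_1e^{-c_0\min_in_i}\qquad\text{whenever }\min_in_i\ge n_0.$$

If every $X_i$ has support $\mathbb R^d$, one may take $n_0=1$.

*Proof.* Fix $i$, and let $\mathbf 1$ denote a vector of ones. If there is a $k\in\mathcal P\setminus\{i\}$, put $y_i=g_k-2\eta\mathbf 1$. Otherwise $\mathcal P=\{i\}$, and we put $y_i=g_j+2\eta\mathbf 1$ for some $j\ne i$. By Assumption 4, $y_i\in F_i$ for small $\eta>0$.

Consider the box defined by $|x_i-y_i|_\infty<\eta$ and $|x_l-g_l|_\infty<\eta$ for $l\ne i$. It lies in the interior of a cone of $\mathcal C$, as follows.

- If $i\in\mathcal P$ and $k$ exists, use the exclusion cone $\{x_i\le x_k\}$.
- If $i\notin\mathcal P$, choose for each $l\in\mathcal P$ an objective $\kappa_l$ with $g_{k\kappa_l}\le g_{l\kappa_l}$. Use the resulting inclusion cone with center $i$.
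- If $\mathcal P=\{i\}$, use any inclusion cone with center $j$.

Put $c_0=1+\max_iI_i(y_i)$. Evaluating $\alpha\cdot I$ at the center of the box gives the bound on $z$.

Cramér's lower bound (Dembo and Zeitouni 1998, Corollary 6.1.6) gives $P\{|\bar X_i-y_i|_\infty<\eta\}\ge e^{-c_0n_i}$ for large $n_i$. The law of large numbers gives $P\{|\bar X_l-g_l|_\infty<\eta\}\ge1/2$ for large $n_l$. Independence and Lemma 1 give the probability bound. Under full support these probabilities are positive for every sample size, so decreasing $c_1$ covers the finitely many remaining sample sizes. ∎

The function $z$ is positive and continuous, and by Lemma 6 it tends to zero at the boundary of the simplex. Hence the rate maximization problem

$$\text{Problem }Q:\qquad\text{maximize }z(\alpha)\text{ over vectors of proportions }\alpha$$

has a solution. Fix any solution $\alpha^*$, and write $z^*=z(\alpha^*)$ and $\mathcal X^*=\mathcal X(\alpha^*)$.

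By Theorem 1, adding $v\log n$ to the allocation $n\alpha^*$ multiplies the term for $x$ by $n^{-v\cdot I(x)}$. The best such correction solves the linear program

$$\text{Problem }Q':\qquad\text{maximize }t\quad\text{s.t.}\quad v\cdot I(x)+\tfrac12m(x)\ge t\ \text{ for all }x\in\mathcal X^*,\qquad\sum_iv_i=0.$$

Let $\mathcal W$ be the set of probability vectors $w$ on $\mathcal X^*$ with $\sum_xw_xI(x)=z^*\mathbf 1$. These vectors play the role of Lagrange multipliers for Problem $Q$.

**Lemma 7** Problem $Q'$ has an optimal solution $(\gamma,v)$, and

$$\gamma=\min_{w\in\mathcal W}\ \frac12\sum_{x\in\mathcal X^*}w_x\,m(x).\tag{5}$$

*Proof.* The program is feasible. If it were unbounded, there would be a $v$ with zero sum and $v\cdot I(x)>0$ for all $x\in\mathcal X^*$. Put $\alpha'=\alpha^*+\eta v$ for small $\eta>0$.

If $R_C(\alpha^*)=z^*$, then by the continuity in Lemma 2 the point $x'=x_C(\alpha')$ satisfies $v\cdot I(x')>0$. Therefore

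$$R_C(\alpha')=\alpha^*\cdot I(x')+\eta\,v\cdot I(x')>z^*.$$

For the other cones, $R_C(\alpha')>z^*$ by continuity. This contradicts the optimality of $\alpha^*$.

Linear programming duality now gives (5), with the minimum taken over probability vectors $w$ for which $\sum_xw_xI(x)$ is a multiple of $\mathbf 1$. Taking the inner product with $\alpha^*$ shows that the multiple is $z^*$. ∎

Let $\pi_n$ be the minimum of $P_{\mathbf n}\{\mathrm{MC}\}$ over all allocations of $n$ replications with $\min_in_i\ge n_0$, where $n_0$ is as in Lemma 6.

**Theorem 2** Under Assumptions 1–4,

$$\pi_n\asymp n^{-\gamma}e^{-nz^*}.$$

This order is attained by every sequence of allocations of the form

$$\mathbf n=n\alpha^*+v\log n+O(1).\tag{6}$$

Conversely, suppose a sequence of allocations with $\min_in_i\ge n_0$ attains this order, and let $w$ be a minimizer in (5). Then

$$(\mathbf n-n\alpha^*)\cdot I(x)=\big(\gamma-\tfrac12m(x)\big)\log n+O(1)\qquad\text{whenever }w_x>0.\tag{7}$$

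*Proof.* For $x\in\mathcal X^*$ and any allocation, define

$$f_x=(\mathbf n-n\alpha^*)\cdot I(x)-\big(\gamma-\tfrac12m(x)\big)\log n.$$

Then

$$n^{-m(x)/2}e^{-\mathbf n\cdot I(x)}=n^{-\gamma}e^{-nz^*}e^{-f_x}.$$

Integer allocations of the form (6) exist because $\sum_iv_i=0$. For these allocations, the constraints of Problem $Q'$ show that every $f_x$ is bounded below. Theorem 1 gives $P_{\mathbf n}\{\mathrm{MC}\}=O(n^{-\gamma}e^{-nz^*})$.

For the lower bound, put $\varepsilon=z^*/(2c_0)$. If $n_0\le\min_in_i<\varepsilon n$, Lemma 6 gives $P_{\mathbf n}\{\mathrm{MC}\}\ge c_1e^{-nz^*/2}$, which is exponentially larger than the claimed order. For all remaining allocations, Lemmas 1 and 5(i), applied with $\alpha=\alpha^*$, give

$$P_{\mathbf n}\{\mathrm{MC}\}\ge c\,n^{-\gamma}e^{-nz^*}\max_{x\in\mathcal X^*}e^{-f_x}.\tag{8}$$

Let $w$ be a minimizer in (5). Since the entries of $\mathbf n-n\alpha^*$ sum to zero,

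$$\sum_xw_xf_x=z^*(\mathbf n-n\alpha^*)\cdot\mathbf 1-\Big(\gamma-\frac12\sum_xw_xm(x)\Big)\log n=0.$$

Thus some $f_x$ is nonpositive, and (8) proves the lower bound.

Finally, a sequence that attains the order must eventually satisfy $\min_in_i\ge\varepsilon n$. By (8), every $f_x$ is then bounded below. Their $w$-weighted sum is zero, so those with $w_x>0$ are also bounded above. This is (7). ∎

Theorem 2 implies that $\gamma$ does not depend on the choice of $\alpha^*$. For two objectives, Lemma 3 reduces (5) to

$$\gamma=\frac12+\frac12\min_{w\in\mathcal W}\sum_{x:\,m(x)=2}w_x.$$

In this case the correction is computed from the solution of the allocation problem of Hunter and Feldman (2015) by one additional linear program.

### 3.2 The Cost of Fixed Proportions

Proportions that do not solve Problem $Q$ lose an exponential factor, by Theorem 1. The next result measures the loss for those that do. Define

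$$\delta=\gamma-\frac12\min_{x\in\mathcal X^*}m(x).$$

**Theorem 3** Under Assumptions 1–4, if $\mathbf n=n\alpha^*+O(1)$, then $P_{\mathbf n}\{\mathrm{MC}\}/\pi_n\asymp n^\delta$. Moreover:

(i) If $d=1$, then $\delta=0$.

(ii) If $d=2$, then $0\le\delta\le1/2$. Every value in $(0,1/2)$ occurs for some instance with five normal systems.

(iii) If $d=3$, every positive value of $\delta$ occurs for some instance with normal systems.

The instances in (ii) and (iii) have identity covariance matrices, and in each of them $\delta$ is the same for all solutions of Problem $Q$.

*Proof.* The ratio follows from Theorems 1 and 2, and (5) gives $\delta\ge0$. If $d=1$, each cone has one comparison, so all orders equal one. If $d=2$, Lemma 3 gives $\delta\le1/2$.

For the examples, let $I_i(y)=|y-g_i|^2/2$. Fix $\Delta>0$, put $T_1=8/\Delta^2$, and let $D$ be large. For $d=2$, put $m=2$ and $T_2=3+2\sqrt2$, and take the means

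$$(-D,0),\quad(0,-D),\quad(1,1),\quad(-2D-\Delta,\,2D),\quad(-2D,\,D).$$

For $d=3$, let $m\ge2$ be any integer, put $T_2=8$, and take

$$g_i=(-iD,\,-(m+1-i)D,\,0)\ \text{ for }i\le m,\qquad g_{m+1}=(0,0,1),$$

$$g_{m+2}=(-(m+1)D-\Delta,\,2D,\,2D),\qquad g_{m+3}=(-(m+1)D,\,D,\,D).$$

In both cases $r=m+3$, system $m+1$ is the only non-Pareto system, and Assumptions 1–5 hold.

Put $z_0=1/(T_1+T_2)$. Define $\alpha$ by giving $z_0T_1/2$ to each of the last two systems. Divide the remaining $z_0T_2$ among the first $m+1$ systems in the ratio $1:1:\sqrt2$ if $d=2$, and $1:\dots:1:m$ if $d=3$.

Since $\alpha$ does not depend on $D$, the set $\{\alpha\cdot I\le z_0\}$ lies in a ball about $g$ whose radius does not depend on $D$. For large $D$, any two coordinates whose difference at $g$ grows with $D$ keep their order throughout this ball. Within the ball, $M$ therefore reduces to $C_1\cup C_2$, where $C_1=\{x_{r,1}\le x_{r-1,1}\}$ and

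$$C_2=\begin{cases}\{x_{31}\le x_{21},\ x_{32}\le x_{12}\}&\text{if }d=2,\\ \{x_{m+1,3}\le x_{i3}\text{ for all }i\le m\}&\text{if }d=3.\end{cases}$$

At the minimizer $x^{(1)}$ over $C_1$, the two compared coordinates meet at their midpoint. Thus $I(x^{(1)})$ equals $1/T_1$ on the last two systems and zero elsewhere, and $x^{(1)}$ has order one.

At the minimizer $x^{(2)}$ over $C_2$, all compared coordinates equal $2-\sqrt2$ if $d=2$, and $1/2$ if $d=3$. For $d=2$, note that

$$\tfrac12(2-\sqrt2)^2=(\sqrt2-1)^2=1/T_2.$$

In both cases $I(x^{(2)})$ equals $1/T_2$ on the first $m+1$ systems and zero elsewhere, and $x^{(2)}$ has order $m$.

Both points have $\alpha\cdot I=z_0$. Hence $z(\alpha)=z_0$ and $\mathcal X(\alpha)=\{x^{(1)},x^{(2)}\}$. The vector $w=(z_0T_1,z_0T_2)$ is the unique solution of

$$w_1I(x^{(1)})+w_2I(x^{(2)})=z_0\mathbf 1.$$

For any proportions $\alpha'$, it follows that

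$$z(\alpha')\le w_1\,\alpha'\cdot I(x^{(1)})+w_2\,\alpha'\cdot I(x^{(2)})=z_0.$$

So $\alpha$ solves Problem $Q$. For any other solution $\alpha'$, equality in this display forces $x^{(1)}\in\mathcal X(\alpha')$. The smallest order is therefore one for every solution, and (5) gives

$$\delta=\gamma-\frac12=\frac{(m-1)\,T_2}{2(T_1+T_2)}.$$

As $\Delta$ ranges over $(0,\infty)$, this expression takes every value in $(0,(m-1)/2)$. ∎

For example, take $d=2$ and $\Delta=1$. Rate-optimal proportions give a misclassification probability of order $n^{-1/2}e^{-nz^*}$. Moving $z^*T_1T_2(\log n)/2\approx1.69\log n$ replications from the first three systems to the last two gives the optimal order $n^{-\gamma}e^{-nz^*}$, with

$$\gamma=\frac{7+2\sqrt2}{11+2\sqrt2}\approx0.711.$$

## 4 CONCLUDING REMARKS

We have determined the asymptotic probability of misclassifying the Pareto set, and the exact order of its minimum over static allocations, for any number of dependent objectives under Assumptions 1–4. Rate-optimal proportions equalize the exponential rates of the binding misclassifications. Attaining the minimum also requires balancing their powers of $n$, which Problem $Q'$ does.

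The polynomial gain in probability corresponds to a logarithmic saving in replications, and it requires knowledge of the distributions. For three or more objectives, we make no claim about the cost of finding the critical points. Extensions to common random numbers, and to a number of systems that grows with the budget, remain open.
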